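# A Short Proof of the Estimation Error Bound for Pairwise Comparison Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In *pairwise comparison (Pcomp) classification*, a binary classifier is trained on ordered pairs of unlabeled instances. Feng et al. (2021) justified this setting with an *unbiased risk estimator* (URE) and an *estimation error bound* for its minimizer. Their proof inverts a mixture of densities and then relies on three separate tools: McDiarmid's inequality, symmetrization, and the contraction inequality. We give a shorter, self-contained proof that invokes none of them. First, we obtain unbiasedness by exchanging the two examples of a pair. Second, we obtain the error bound from one supermartingale, which starts at the Rademacher complexity and ends at the deviation to be controlled. No assumption is added, the complexity terms are halved, and $\log(8/\delta)$ becomes $\log(2/\delta)$.

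## 1. Introduction

Many methods of weakly supervised learning express the classification risk through the distributions that can be sampled, and then apply *empirical risk minimization* (ERM). Examples include noisy-label learning (Natarajan et al., 2013) and unlabeled-unlabeled (UU) classification (Lu et al., 2019). Feng et al. (2021) carried out this plan for Pcomp classification. Their main result is an estimation error bound (their Theorem 4) for the minimizer of a URE (their Theorem 3). The same risk identity has since been used for multicalibration (Futami & Ishida, 2026), and the estimator has been combined with similarity labels (Tate et al., 2026).

The existing proof has an algebraic part and a statistical part. The algebraic part computes the density of a pair, takes its marginals, solves for the class-conditional densities, and substitutes them into the risk. One can instead specialize the UU identity, as Feng et al. observed, or the decontamination framework of Chiang & Sugiyama (2023). The statistical part bounds four empirical processes by quoting a uniform deviation bound and the contraction inequality. Most of the work lies inside these two quoted results.

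The observation behind this paper is that the usual proof of contraction, slightly modified, does the whole statistical part. It can replace a *centered loss* directly by a *signed score*, so no earlier symmetrization is needed. The successive replacements form a supermartingale, so no separate concentration argument around the mean is needed either.

This paper contributes the following:

- We derive the URE directly from the sampling rule, without computing or inverting a mixture.
- We prove the required deviation bound in one pass over the sample, using a four-line replacement inequality and Hoeffding's lemma.
- We deduce Theorem 4 of Feng et al. (2021) under its original assumptions and with smaller constants.

Feng et al. also analyze a second estimator, based on RankPruning. That is a separate result and is not treated here.

## 2. Preliminaries

This section fixes notation and reviews the arguments closest to ours.

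**Binary Classification.** Let $(x,y)\in\mathcal X\times\{+1,-1\}$ have distribution $p(x,y)$, with class priors $\pi_\pm$ and class-conditional densities $p_\pm$. Given a loss $\ell:\mathbb R\times\{+1,-1\}\to[0,\infty)$, the risk of $f:\mathcal X\to\mathbb R$ is
$$R(f)=\mathbb E\,\ell(f(x),y).$$

**Rademacher Complexity.** Let $x_1,\dots,x_n$ be i.i.d. from a distribution $\mu$, and let $\sigma_1,\dots,\sigma_n$ be uniform signs, independent of each other and of the sample. For a model class $\mathcal F$, put
$$\mathfrak R_n^\mu(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(x_i)\ \ge 0 .$$
The version with absolute values (Bartlett & Mendelson, 2002) is at least as large, so our bounds hold for it too. As usual, all functions and suprema that appear are taken to be measurable.

**Hoeffding's Lemma.** If a random variable $W$ takes values in an interval of length $2C$, then for every real $\lambda$ (Hoeffding, 1963),
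$$\mathbb E\,e^{\lambda W}\le\exp\big(\lambda\,\mathbb EW+\lambda^2C^2/2\big).\tag{1}$$
Indeed, the second derivative of $\lambda\mapsto\log\mathbb Ee^{\lambda W}$ is the variance of a distribution on the same interval, so it is at most $C^2$. Integrating twice from $0$ gives Eq. (1).

**Related Proof Techniques.** The standard analysis of a Lipschitz loss has three stages (Bartlett & Mendelson, 2002; Mohri et al., 2012). McDiarmid's inequality, proved by a martingale argument, compares the largest deviation with its mean. Symmetrization, proved with a ghost sample, compares that mean with the complexity of the loss class. Contraction (Ledoux & Talagrand, 1991), proved by another induction, passes to the model class.

We borrow several ideas. Merging two suprema and dropping an absolute value by symmetry comes from the proof of contraction by Meir & Zhang (2003); see also Maurer (2016). Potentials that combine past losses with future random signs appear in the random-playout relaxations of Rakhlin et al. (2012) for online learning. Iterating Eq. (1) is the method of Hoeffding (1963) and Azuma (1967). Checking a corrected loss conditionally on the true label follows Natarajan et al. (2013).

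## 3. Data Generation Process

We use the model of Feng et al. (2021, Theorem 1 and Appendix A). Two examples $(x,y)$ and $(x',y')$ are drawn independently from $p$. The pair is kept when $y\ge y'$, which has probability
$$\widetilde\pi=1-\pi_+\pi_- .$$
The learner receives $n$ independent kept pairs $(x_i,x_i')$ without their labels. Write $\widetilde p_+$ and $\widetilde p_-$ for the distributions of $x$ and $x'$ given $y\ge y'$. Then the $x_i$ are i.i.d. from $\widetilde p_+$, and the $x_i'$ are i.i.d. from $\widetilde p_-$.

These are the marginals that Feng et al. write out as $(\pi_+p_++\pi_-^2p_-)/\widetilde\pi$ and $(\pi_+^2p_++\pi_-p_-)/\widetilde\pi$. We will not need the explicit formulas.

## 4. The Proposed Analysis

We first state the risk identity and then the error bound. The appendices contain the complete proofs.

### 4.1. Unbiased Risk Estimator

Define the corrected losses
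$$\psi_+(z)=\ell(z,+1)-\pi_+\ell(z,-1),\qquad \psi_-(z)=\ell(z,-1)-\pi_-\ell(z,+1).$$

**Theorem 1** (Theorem 3 in Feng et al., 2021). *If $\ell(f(x),+1)$ and $\ell(f(x),-1)$ are integrable, then*
$$R(f)=\mathbb E_{\widetilde p_+}\psi_+(f(x))+\mathbb E_{\widetilde p_-}\psi_-(f(x')).\tag{2}$$

See Appendix A for the proof. The integrability condition only ensures that the expectations are finite. By Theorem 1,
$$\widehat R_{\mathrm{PC}}(f)=\frac1n\sum_{i=1}^n\big(\psi_+(f(x_i))+\psi_-(f(x_i'))\big)$$
is a URE. It is exactly the estimator of Feng et al.

### 4.2. Estimation Error Bound

**Replacing One Observation.** Let $\mathcal F$ be uniformly bounded and let $\mu$ be a distribution on $\mathcal X$. Suppose that each $f\in\mathcal F$ is assigned a function $h_f:\mathcal X\to\mathbb R$ such that, for constants $L\ge0$ and $C>0$,
$$|h_f(x)-h_g(x)|\le L|f(x)-g(x)|,\qquad |h_f(x)|\le C\qquad(f,g\in\mathcal F,\ x\in\mathcal X).\tag{3}$$
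Write $\mu h_f$ for the mean of $h_f$ under $\mu$.

**Lemma 1.** *Assume Eq. (3). Let $x\sim\mu$ and let $\sigma$ be an independent uniform sign. For every bounded $a:\mathcal F\to\mathbb R$,*
$$\mathbb E\sup_{f\in\mathcal F}\big[a(f)+\mu h_f-h_f(x)\big]\le\mathbb E\sup_{f\in\mathcal F}\big[a(f)+2L\sigma f(x)\big].$$

See Appendix B for the proof. Since $a$ is arbitrary, it can hold the contributions of all the other observations. Replacing the observations in turn gives a tail bound.

**Lemma 2.** *Assume Eq. (3), and let $x_1,\dots,x_n$ be i.i.d. from $\mu$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}\Big[\mu h_f-\frac1n\sum_{i=1}^nh_f(x_i)\Big]\le2L\,\mathfrak R_n^\mu(\mathcal F)+C\sqrt{\frac{2\log(1/\delta)}n}.$$

See Appendix C for the proof. The statement of Lemma 2 is classical, being the outcome of the three stages in Section 2. Our contribution is its direct proof.

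**The Main Theorem.** Let $\widehat f_{\mathrm{PC}}$ and $f^\star$ minimize $\widehat R_{\mathrm{PC}}$ and $R$ over $\mathcal F$, respectively. Write $\widetilde{\mathfrak R}_n^\pm(\mathcal F)$ for $\mathfrak R_n^\mu(\mathcal F)$ with $\mu=\widetilde p_\pm$.

**Theorem 2.** *Let $\ell(\cdot,+1)$ and $\ell(\cdot,-1)$ be $\rho$-Lipschitz, let $\|f\|_\infty\le C_{\mathrm b}$ for all $f\in\mathcal F$, and put $C_\ell=\sup_{|z|\le C_{\mathrm b},\,t=\pm1}\ell(z,t)$. For $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R(\widehat f_{\mathrm{PC}})-R(f^\star)\le2\rho(1+\pi_+)\widetilde{\mathfrak R}_n^+(\mathcal F)+2\rho(1+\pi_-)\widetilde{\mathfrak R}_n^-(\mathcal F)+6C_\ell\sqrt{\frac{\log(2/\delta)}{2n}}.$$

See Appendix D for the proof. It allows any dependence between the two i.i.d. samples $\{x_i\}$ and $\{x_i'\}$. It therefore covers both true pairs and separately generated pointwise data.

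**Relation to the Original Bound.** Theorem 4 of Feng et al. (2021) has $4\rho$ in place of $2\rho$ and $\log(8/\delta)$ in place of $\log(2/\delta)$. Its constant $C_\ell$ is a supremum over $z\le C_{\mathrm b}$, so it is at least ours. The cases $\rho=\infty$ and $\delta\ge1$ are vacuous. Theorem 2 thus implies the original theorem in full.

The smaller constants come from the standard device of subtracting the loss of $f^\star$ and bounding only one side of the deviation. The simplification comes from the replacements listed in Table 1.

*Table 1. The two proofs, with quoted results unpacked.*

| Task | Feng et al. (2021) | This paper |
|---|---|---|
| Unbiasedness | Joint density, marginals, matrix inversion, substitution | One exchange of variables |
| Deviation bound | McDiarmid's martingale, ghost-sample symmetrization, contraction induction | One supermartingale, built on Lemma 1 |
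| Complexities involved | Loss classes, then the model class | The model class only |
| Final assembly | Four two-sided deviations | Two one-sided deviations |

## 5. Conclusion and Future Work

We proved the risk identity and the estimation error bound for Pcomp classification from first principles. The identity follows from the exchangeability of two examples. The bound follows from replacing centered losses by signed scores, one observation at a time. Lemma 2 is not specific to Pcomp data, so it applies to any URE that is a sum of sample averages of bounded Lipschitz losses. Our constants use only the range of the corrected losses, and it would be interesting to see whether an equally short argument can use their variances.

## A. Proof of Theorem 1

Let $(x,y)$ and $(x',y')$ be independent draws from $p$. Multiply the right side of Eq. (2) by $\widetilde\pi$, and exchange the two examples in its second term. The result is
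$$\mathbb E\big[\mathbb I[y\ge y']\,\psi_+(f(x))+\mathbb I[y'\ge y]\,\psi_-(f(x))\big].$$
Average over $y'$ with $(x,y)$ fixed. As a function of $f(x)$, the bracket becomes
$$\psi_++\pi_+\psi_-=\widetilde\pi\,\ell(\cdot,+1)\quad\text{if }y=+1,\qquad\quad \pi_-\psi_++\psi_-=\widetilde\pi\,\ell(\cdot,-1)\quad\text{if }y=-1.$$
The expectation is therefore $\widetilde\pi R(f)$. Dividing by $\widetilde\pi>0$ gives Eq. (2). ∎

## B. Proof of Lemma 1

We have
$$
\begin{aligned}
2\,\mathbb E\sup_f\big[a(f)+\mu h_f-h_f(x)\big]
&\le\sup_f\big[a(f)+2\mu h_f\big]+\mathbb E\sup_g\big[a(g)-2h_g(x)\big]\\
&\le\mathbb E\sup_{f,g}\big[a(f)+a(g)+2h_f(x)-2h_g(x)\big]\\
&\le\mathbb E\sup_{f,g}\big[a(f)+a(g)+2L|f(x)-g(x)|\big]\\
&=\mathbb E\sup_f\big[a(f)+2Lf(x)\big]+\mathbb E\sup_g\big[a(g)-2Lg(x)\big].
\end{aligned}
$$
The first line splits the supremum of a sum. The second applies $\sup\mathbb E\le\mathbb E\sup$ to the first term, and the third uses Eq. (3). In the fourth, the absolute value can be dropped because $a(f)+a(g)$ is symmetric in $f$ and $g$, after which the supremum separates. The last expression equals $2\,\mathbb E\sup_f[a(f)+2L\sigma f(x)]$. ∎

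## C. Proof of Lemma 2

Take uniform signs $\sigma_i$, independent of each other and of the sample. Let $\mathbb E_k$ denote expectation given $x_1,\dots,x_k$. For $0\le k\le n$, put
$$S_k=\sup_f\Big[\sum_{i\le k}\big(\mu h_f-h_f(x_i)\big)+2L\sum_{i>k}\sigma_if(x_i)\Big],\qquad M_k=\mathbb E_kS_k .$$
Then $M_0/n=2L\,\mathfrak R_n^\mu(\mathcal F)$, and $M_n/n$ is the supremum to be bounded.

The expressions $S_k$ and $S_{k-1}$ differ only in their $k$-th summand. Fix all $(x_i,\sigma_i)$ with $i\ne k$, and apply Lemma 1 with $a(f)$ equal to the sum of the other summands. Averaging over the variables with $i>k$ gives
$$\mathbb E_{k-1}M_k=\mathbb E_{k-1}S_k\le\mathbb E_{k-1}S_{k-1}=M_{k-1}.$$

Since $|h_f|\le C$, changing $x_k$ alone changes $S_k$ by at most $2C$. By independence, the same holds for $M_k$. For $\lambda>0$, Eq. (1) therefore yields
$$\mathbb E_{k-1}e^{\lambda M_k}\le e^{\lambda M_{k-1}+\lambda^2C^2/2},\qquad\text{and by iteration}\qquad\mathbb Ee^{\lambda(M_n-M_0)}\le e^{n\lambda^2C^2/2}.$$
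For $t>0$, Markov's inequality with $\lambda=t/C^2$ gives $\Pr(M_n-M_0>nt)\le e^{-nt^2/(2C^2)}$. Choose $t=C\sqrt{2\log(1/\delta)/n}$. ∎

## D. Proof of Theorem 2

If $C_\ell=0$, then $R$ vanishes on $\mathcal F$ and the bound holds. Otherwise, put
$$h_f^\pm(x)=\psi_\pm(f(x))-\psi_\pm(f^\star(x)).$$
The function $\psi_\pm$ is $(1+\pi_\pm)\rho$-Lipschitz and maps $[-C_{\mathrm b},C_{\mathrm b}]$ into $[-\pi_\pm C_\ell,\,C_\ell]$. Hence $h^\pm$ satisfies Eq. (3) with $L=(1+\pi_\pm)\rho$ and $C=(1+\pi_\pm)C_\ell$.

Write $\widehat f=\widehat f_{\mathrm{PC}}$. Using first $\widehat R_{\mathrm{PC}}(\widehat f)\le\widehat R_{\mathrm{PC}}(f^\star)$ and then Theorem 1,
$$
\begin{aligned}
R(\widehat f)-R(f^\star)&\le\big[R(\widehat f)-R(f^\star)\big]-\big[\widehat R_{\mathrm{PC}}(\widehat f)-\widehat R_{\mathrm{PC}}(f^\star)\big]\\
&\le\sup_f\Big[\mathbb E_{\widetilde p_+}h_f^+-\frac1n\sum_{i=1}^nh_f^+(x_i)\Big]+\sup_f\Big[\mathbb E_{\widetilde p_-}h_f^--\frac1n\sum_{i=1}^nh_f^-(x_i')\Big].
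\end{aligned}
$$
Apply Lemma 2 to each supremum with $\delta/2$ in place of $\delta$. With probability at least $1-\delta$, the two suprema are respectively at most
$$(1+\pi_\pm)\Big(2\rho\,\widetilde{\mathfrak R}_n^\pm(\mathcal F)+2C_\ell\sqrt{\frac{\log(2/\delta)}{2n}}\Big).$$
Adding these bounds and using $(1+\pi_+)+(1+\pi_-)=3$ proves the theorem. ∎
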